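# Long Range Without Long Waits: A Square-Root Law for Implicit Graph Networks under Fixed Link Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph neural networks such as SheafDEQ aim to combine long-range propagation, fast fixed-point convergence, and robustness to stale messages. We determine how far these goals are compatible under fixed link delays. Consider a weight-tied mean-aggregation network of any width that is smooth near a spatially constant equilibrium. Let $\xi\ge1$ be the decay length of its equilibrium sensitivity along a chain. Let $T$ be the worst-case asymptotic number of delay-free iterations needed to reduce a small error by a factor $e$. If the equilibrium must be stable on every regular graph under all fixed link delays of at most $\tau$ steps, the optimal value is

$$T=\Theta\big(\xi\min\{\xi,\sqrt{\tau+1}\}\big),\qquad T\sim\sqrt{2e/\pi}\;\xi\sqrt\tau\quad\text{when }1\ll\tau\ll\xi^2 .$$

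The lower bound covers adaptive sheaves without edge features, and it also applies to networks that tolerate time-varying delays. The matching upper bounds are proved for fixed delays. They come from linear recurrences that compute sheaf personalized PageRank exactly, and three channels attain the optimal order. SheafDEQ realizes these recurrences near its equilibrium with constant restriction maps.

## 1 Introduction

An implicit graph neural network (GNN) repeats one local update until the node states reach an equilibrium (Gu et al., 2020). The equilibrium can depend on arbitrarily distant inputs, and suitable updates reach it even when messages arrive late (Solodova et al., 2025). Bourgerie et al. (2026) pursue both benefits with SheafDEQ, whose edge transformations are signed, matrix-valued, and inferred from the current state.

However, long range costs iterations. Information moves one hop per step, so an equilibrium of range $\xi$ needs relaxation time at least $\xi$. Momentum attains this bound, but the known guarantees for asynchronous execution exclude its optimal parameters (Chow et al., 2020). Plain personalized PageRank (PPR) iteration on a graph tolerates every bounded delay, but its relaxation time is about $2\xi^2$.

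Deployed systems usually have a finite delay budget $\tau$. The SheafDEQ experiments, for example, use delays of at most four steps. How much speed must a network give up in order to be stable within that budget? Can width, nonlinearity, or adaptive sheaves reduce the loss?

We answer both questions for fixed link delays, at smooth constant equilibria of mean-aggregation networks. Waiting for the slowest permitted link would cost a factor $\tau+1$. The optimal cost is of order $\sqrt{\tau+1}$, until it reaches the cost of plain diffusion.

Our contributions are:

- We prove $T\ge c_0\,\xi\min\{\xi,\sqrt{\tau+1}\}$ for every such network that is stable on all regular graphs, whatever its width. For $1\ll\tau\ll\xi^2$ we obtain the leading constant $\sqrt{2e/\pi}$.
- We give an explicit three-channel recurrence of optimal order, and longer recurrences that attain the leading constant. They converge to sheaf PPR under all fixed link delays up to $\tau$, without knowing the delays.
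- We embed these recurrences locally in SheafDEQ. Constant restriction maps suffice, so adaptivity does not improve this trade-off.

Section 2 reviews the architecture and earlier work. Section 3 states the results. Appendices A and B contain the proofs.

## 2 Background and Related Work

**Sheaf propagation.** A sheaf assigns a matrix $\mathcal F_{v\triangleleft e}\in\mathbb R^{d\times d}$ to each incidence of a node $v$ and an edge $e$. On a graph without isolated nodes, its propagation operator has blocks

$$\mathcal P_{vv}=I-\frac1{\deg v}\sum_{e\ni v}\mathcal F_{v\triangleleft e}^\top\mathcal F_{v\triangleleft e},\qquad \mathcal P_{vu}=\frac{\mathcal F_{v\triangleleft e}^\top\mathcal F_{u\triangleleft e}}{\sqrt{\deg v\deg u}}\quad(e=\{u,v\}).$$

The trivial sheaf, with $d=1$ and all maps equal to $1$, gives the normalized adjacency $\widehat A$. *Sheaf PPR* with input $b$ is

$$\alpha\big(I-(1-\alpha)\mathcal P\big)^{-1}b. \tag{1}$$

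It extends the APPNP equilibrium (Gasteiger et al., 2019). Bourgerie et al. (2026) use it to describe soft sheaf consensus.

**SheafDEQ.** Each node holds a positive $d\times q$ matrix, and the stacked state is updated by

$$\mathbf H\mapsto\tanh\big(\mathcal P(I\otimes W_1)\mathbf HW_2\big)+\beta+B(X).$$

Shared generators infer unit-Frobenius restriction maps from the normalized endpoint states. Each edge is stored in both directions, and we give each copy weight one half.

**Range and acceleration.** Liu et al. (2022) bound the effective range of contractive implicit GNNs linearly in their contraction time. Bianchi (2026) shows that the plain recurrence needs quadratically many updates on diffusive graphs. Olshevsky and Tsitsiklis (2010) prove a quadratic lower bound for smooth memoryless averaging, and we follow their use of linearization. Without delays, second-order Richardson iteration gives the square-root speedup (Golub and Varga, 1961), and further memory does not improve it (Sarlette, 2014).

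**Delays.** Chazan and Miranker (1969) characterize linear iterations that converge under arbitrary coordinate delays. Chow et al. (2020) apply this criterion to second-order Richardson iteration. Gürbüzbalaban et al. (2026) show that heavy-ball and Nesterov momentum lose their square-root scaling under delay, and propose a delay-resistant method.

**Relation to prior work.** We optimize over all widths and determine the dependence on the delay budget. We know of no earlier result that does so. The method draws on classical robust control: Bode's (1945) gain–phase relation, Tannenbaum's (1980) conformal treatment of gain margins, and the study of achievable delay margins (Middleton and Miller, 2007). Vesentini's (1968) theorem makes the argument independent of width. Table 1 compares the bounds.

| Recurrence | Delays tolerated | Relaxation time at range $\xi$ |
|---|---|---|
| PPR iteration, trivial sheaf | all bounded | $\sim2\xi^2$ |
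| Second-order Richardson | none guaranteed | $\xi$ |
| **Three channels (ours)** | fixed, at most $\tau$ | $\le17\,\xi\min\{\xi,\sqrt{\tau+1}\}$, optimal order |
| **Long memory (ours)** | fixed, at most $\tau$ | $\sim\sqrt{2e/\pi}\,\xi\sqrt\tau$, optimal for $1\ll\tau\ll\xi^2$ |

*Table 1: Delay-free speed and delay tolerance.*

## 3 The square-root law: range and speed under delay

Section 3.1 defines the models and the quantities being compared. Section 3.2 gives the lower bound, Section 3.3 matches it, and Section 3.4 returns to SheafDEQ.

### 3.1 Models, range, and stability

**Models.** We consider updates that, on regular graphs, have the form

$$\mathcal T(H)_v=\Phi\Big(H_v,\ \frac1{\deg v}\sum_{u\sim v}\Psi(H_v,H_u),\ X_v\Big),\qquad H_v\in\mathbb R^c. \tag{2}$$

The width $c$ is arbitrary, and $\Phi,\Psi$ do not depend on the graph or its degree. A *model* is such an update, together with a constant input and a constant equilibrium $H_v\equiv h^\star$ near which $\Phi$ and $\Psi$ are $C^1$.

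SheafDEQ without edge features has the form (2). If its equilibrium on a cycle with constant input is unique, symmetry makes that equilibrium constant. With the usual $\ell_2$ normalization, smoothness holds unless a ReLU of the network sits exactly at its kink.

The linearization at $h^\star$ is

$$x_v\mapsto U_0x_v+U_1\sum_u\widehat A_{vu}x_u$$

for two real $c\times c$ matrices $U_0,U_1$.

**Relaxation time.** Write $\rho$ for the spectral radius and define $T$ by

$$e^{-1/T}=\max_{-1\le\lambda\le1}\rho(U_0+\lambda U_1).$$

This is the supremum of the local delay-free convergence factor over regular graphs. Long cycles already approach it. We consider only models for which it is less than one.

**Range.** Add a small constant perturbation to the update of one node of a cycle. As the cycle grows, the derivative of the equilibrium at distance $j$ tends to

$$S_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\theta}(I-U_0-U_1\cos\theta)^{-1}d\theta .$$

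The *range* $\xi$ is defined by $e^{-1/\xi}=\limsup_j\|S_j\|^{1/j}$. It measures the unbounded-depth part of the response, so a network with a finite receptive field has range zero.

**Delay stability.** Assign a fixed delay $\tau_{vu}\in\{0,\dots,\tau\}$ to each directed edge. At every step, node $v$ evaluates (2) using $H_v(t)$ and the values $H_u(t-\tau_{vu})$. A model is *$\tau$-stable* if, for every regular graph and every such assignment, its equilibrium is Lyapunov stable under perturbations of the initial history.

These schedules form a subclass of the bounded-staleness schedules of Bourgerie et al. (2026). Every contraction in the Thompson metric is $\tau$-stable for all $\tau$.

### 3.2 Lower bound

**Theorem 3.1 (Cost of delay stability).** *There is an absolute constant $c_0>0$ such that every $\tau$-stable model of range at least $\xi\ge1$ satisfies*

$$T\ge c_0\,\xi\min\{\xi,\sqrt{\tau+1}\}.$$

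*Moreover, uniformly over such models,*

$$T\ge\big(\sqrt{2e/\pi}-o(1)\big)\,\xi\sqrt\tau\qquad\text{as }\tau\to\infty,\ \tau/\xi^2\to0 .$$

The proof is in Appendix A. Informally, delays and signs together control the phase of any temporal frequency above $\pi/\tau$, so the network cannot amplify those frequencies. Momentum must therefore act on time scales longer than $\tau$. A gain–phase inequality converts this restriction into the factor $\sqrt\tau$.

### 3.3 Matching recurrences

Let node $v$ store $K$ stalk vectors $x_v^1,\dots,x_v^K$, and put $x_v^{K+1}=0$. We use recurrences with real scalar coefficients:

$$\begin{aligned}\mu_v(t)&=\mathcal P_{vv}x_v^1(t)+\sum_{u\sim v}\mathcal P_{vu}x_u^1(t-\tau_{vu}),\\ x_v^k(t+1)&=x_v^{k+1}(t)+a_kx_v^1(t)+p_k\mu_v(t)+\mathbf 1_{k=1}\,\alpha' b_v .\end{aligned} \tag{3}$$

Here $\alpha'=\alpha(1-\sum_ka_k)$. Only the first channel is communicated. The coefficients are specified by the *node filter*

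$$g(z)=\frac{\sum_{k=1}^Kp_kz^k}{1-\sum_{k=1}^Ka_kz^k}.$$

**Theorem 3.2 (Optimal recurrences).** *Let $\xi\ge1$, let $1-\alpha=1/\cosh(1/\xi)$, and let $\tau\ge0$ be an integer. There are coefficients, depending only on $\xi$ and $\tau$, with the following property. Take any graph without isolated nodes, any sheaf whose restriction maps have operator norm at most one, and any fixed link delays at most $\tau$. Then (3) converges exponentially from every initial history, and $x^1(t)$ tends to (1). Without delays, its spectral radius is at most $e^{-1/T}$. One can arrange either of the following.*

*(a) $K=3$ and $T\le17\,\xi\min\{\xi,\sqrt{\tau+1}\}$.*

*(b) $K=K(\xi,\tau)$ is finite, and $T\le(\sqrt{2e/\pi}+o(1))\,\xi\sqrt\tau$ as $\tau\to\infty$ and $\tau/\xi^2\to0$.*

*For the trivial sheaf, these recurrences are $\tau$-stable models of range $\xi$.*

The filter in (a) is

$$g(z)=\frac{e^{-r}z\,(1+\sigma)^2}{(1+\sigma)^2+\sigma(\sigma-1)/L},\qquad \sigma=L(1-e^{-r}z),\quad L=6(\tau+1), \tag{4}$$

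where $r>0$ solves $g(1)=1-\alpha$. It has $T\le1/r$. For $\alpha=10^{-6}$ and $\tau=4$ this is about $9.5\times10^3$, compared with $10^6$ for plain iteration. The proof is in Appendix B.

### 3.4 Consequences for SheafDEQ

**Proposition 3.3 (Realization with constant maps).** *Let $U_0,U_1$ be real $c\times c$ matrices and let $\beta>1$. There is a SheafDEQ with $d=2c$, $q=2$, constant generators, and zero injection, together with a linear surjection $\mathbf H_v\mapsto x_v\in\mathbb R^c$, such that the next state depends only on $x$ and*

$$x_v\mapsto\tanh\Big(U_0x_v+U_1\sum_u\widehat A_{vu}x_u\Big).$$

*In particular, each trivial-sheaf model of Theorem 3.2 yields a $\tau$-stable SheafDEQ model with the same relaxation time and range at least $\xi$.*

Combining the three statements gives the law.

**Corollary 3.4 (Square-root law).** *Let $T^\star(\xi,\tau)$ be the infimum of $T$ over $\tau$-stable models of range at least $\xi\ge1$. Then*

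$$T^\star=\Theta\big(\xi\min\{\xi,\sqrt{\tau+1}\}\big),\qquad T^\star\sim\sqrt{2e/\pi}\,\xi\sqrt\tau\quad(\tau\to\infty,\ \tau/\xi^2\to0).$$

*Both statements also hold for the infimum over SheafDEQ models.*

The law also determines the cost of PPR. Suppose that a smooth node-wise readout of a model computes (1) on cycles with the trivial sheaf, for inputs near the constant one. The PPR kernel is then a fixed linear image of $S_j$. Hence the range is at least $1/\operatorname{arcosh}\frac1{1-\alpha}\sim(2\alpha)^{-1/2}$. For $\alpha\le1/3$, the optimal relaxation time of such $\tau$-stable models is therefore

$$\Theta\Big(\min\Big\{\frac1\alpha,\sqrt{\frac{\tau+1}\alpha}\Big\}\Big),\qquad\text{and}\quad\sim\sqrt{\frac{e\tau}{\pi\alpha}}\quad(\tau\to\infty,\ \alpha\tau\to0).$$

Bourgerie et al. (2026) seek one set of weights that tolerates every finite delay. By Theorem 3.1, a model with that stability and range $\xi\ge1$ has $T\ge c_0\xi^2$, whatever its shift, stalk dimension, or generators. A finite budget of fixed delays restores linear scaling in $\xi$.

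We do not use their convergence theorem. Convergence and stability are hypotheses in our lower bound, and we prove them for our examples. They do not follow from that theorem's assumptions alone: Proposition 3.3 with $U_0=2$ and $U_1=0$ gives $x\mapsto\tanh 2x$, which has three fixed points.

## 4 Conclusion

For smooth mean-aggregation networks at a constant equilibrium, stability under fixed link delays up to $\tau$ multiplies the optimal relaxation time by a factor of order $\min\{\xi,\sqrt{\tau+1}\}$. In the intermediate regime the factor is asymptotic to $\sqrt{2e\tau/\pi}$. Linear recurrences attain it, and so does SheafDEQ near its equilibrium.

The lower bound uses regular graphs of unbounded degree and does not cover symmetry-breaking edge features. Speed is measured without delays, and we do not optimize the rate when delays are present. For time-varying schedules our lower bound remains valid, but we do not know whether it is tight when $\tau\ll\xi^2$.

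## Appendix A. Proof of Theorem 3.1

Throughout the appendices, $N=\tau+1$ and

$$\chi(z,\lambda)=\det\big(I-z(U_0+\lambda U_1)\big).$$

The symbols $c_1$ and $C$ denote positive absolute constants that may change between occurrences.

Vesentini's theorem states that, for a holomorphic square-matrix function $M$ on a plane domain, $\log\rho(M(z))$ is subharmonic or identically $-\infty$. We use two consequences.

**(V1)** The function $\max\{\operatorname{Re}w:w\in\operatorname{spec}M(z)\}=\log\rho(e^{M(z)})$ is continuous and subharmonic.

**(V2)** Suppose that $M$ is holomorphic on $|z|<R$, that $M(0)=I$, and that all its eigenvalues have nonnegative real part. Then every eigenvalue $w$ of $M(z)$ satisfies $|(1-w)/(1+w)|\le|z|/R$.

For (V2), apply the maximum principle to the logarithm of the spectral radius of the holomorphic function $z^{-1}(I-M)(I+M)^{-1}$.

### A.1 Zeros excluded by stability

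Fix a $\tau$-stable model of range at least $\xi\ge1$, and a finite $r$ with $0<r\le1/T$. Put

$$\mathcal K(z)=\operatorname{conv}\{\pm z^j:0\le j\le\tau\}.$$

**Lemma A.1.**

*(a) $\chi(z,\lambda)\ne0$ for $|z|<e^r$ and $\lambda\in[-1,1]$.*

*(b) $\chi(z,\lambda)\neq0$ for $|z|=1$ and $\lambda\in\operatorname{int}\mathcal K(z)$.*

*(c) $\chi(1,\cosh\eta)=0$ for some $\eta=m+i\theta$ with $0<m\le1/\xi$.*

*Proof.* Part (a) follows from the definition of $T$.

For (b), take the $k$-dimensional hypercube and give all edges in direction $l$ the delay $j_l\le\tau$. Given signs $\epsilon_l$, let $f$ be the character that is multiplied by $\epsilon_l$ across direction $l$. Put $\ell(z)=\frac1k\sum_l\epsilon_lz^{j_l}$.

Suppose that $\chi(z,\ell(z))=0$ with $|z|<1$. Then $z\ne0$, and the linearized delayed recurrence has a growing solution $x_v(t)=f(v)z^{-t}x$. The $C^1$ map that advances the history therefore has an eigenvalue outside the closed unit disc at its fixed point. This contradicts Lyapunov stability.

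The polynomials $\ell$ are dense among the real polynomials $\sum_{j\le\tau}\ell_jz^j$ with $\sum|\ell_j|\le1$. Since $\chi(0,\cdot)=1$, Hurwitz's theorem gives $\chi(z,\lambda)\ne0$ for all $|z|<1$ and $\lambda\in\mathcal K(z)$.

Now suppose that $\chi(z_0,\lambda_0)=0$, with $|z_0|=1$ and $\lambda_0\in\operatorname{int}\mathcal K(z_0)$. By (a), $\chi(z_0,\cdot)$ is not identically zero. For $z$ close to $z_0$ inside the disc, $\chi(z,\cdot)$ therefore has a zero close to $\lambda_0$. That zero lies in $\mathcal K(z)$, a contradiction.

For (c), suppose that there is no zero with $|\operatorname{Re}\eta|\le1/\xi$. By periodicity and compactness, there is none in a slightly wider strip. Shifting the contour in the definition of $S_j$ then gives a range smaller than $\xi$. So such a zero exists. Part (a) excludes $m=0$, and evenness lets us take $m>0$. ∎

For $z=e^{-i\omega}$, let $\gamma(\omega)$ be the length of the longest open arc of the unit circle that contains none of the points $\pm z^j$, $0\le j\le\tau$. Define

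$$\psi(\omega)=\tfrac12\big(\pi-\gamma(\omega)\big)\in[0,\pi/2].$$

This function is even and continuous, and it vanishes at $0$ and $\pi$. Considering the progression $0,\omega,\dots,\tau\omega$ modulo $\pi$ gives

$$\psi(\omega)=\frac{\tau\omega}2\quad(0\le\omega\le\pi/N),\qquad\gamma(\omega)\le\omega\quad(\pi/N\le\omega\le\pi). \tag{5}$$

If $\omega/\pi$ is irrational, then $\gamma(\omega)\to0$ as $N\to\infty$.

**Lemma A.2.** *The open lens $\{\lambda:|\arg\frac{\lambda-1}{\lambda+1}|>\pi-\psi(\omega)\}$ lies in $\mathcal K(e^{-i\omega})$.*

*Proof.* Assume $\psi>0$, since otherwise the lens is empty. Its upper boundary is an arc from $-1$ to $1$ of the circle with centre $-i\cot\psi$ and radius $1/\sin\psi$.

Consider its support function in a direction $e^{ib}$, $0\le b\le\pi$. If $\sin b<\cos\psi$, the value is $|\cos b|$. Otherwise it is

$$\frac{1-\cos\psi\sin b}{\sin\psi}\le\sin\psi=\cos\frac\gamma2 .$$

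A side of $\mathcal K$ with outer normal $e^{ib}$ has distance at least $\cos(\gamma/2)$ from the origin. This distance is also at least $|\cos b|$, because $\pm1\in\mathcal K$. Hence the lens satisfies the inequality defining that side. Both sets are centrally symmetric, which handles the remaining sides. ∎

### A.2 A gain–phase inequality for all widths

By Lemma A.1(a), the function $M(z)=z(I-zU_0)^{-1}U_1$ is holomorphic on $|z|<e^r$. Since

$$\chi(z,\lambda)=\det(I-zU_0)\det(I-\lambda M(z)),$$

its eigenvalues avoid $(-\infty,-1]\cup[1,\infty)$. The principal square root

$$Z(z)=\big((I-M(z))(I+M(z))^{-1}\big)^{1/2}$$

is therefore holomorphic there. It satisfies $Z(0)=I$, and its eigenvalues have positive real part. Each eigenvalue either equals $1$ or has square $(\lambda-1)/(\lambda+1)$ for a zero $\lambda$ of $\chi(z,\cdot)$. Lemmas A.1(b) and A.2 give

$$|\arg w|\le\frac\pi2-\frac{\psi(\omega)}2\qquad\text{for }w\in\operatorname{spec}Z(e^{-i\omega}). \tag{6}$$

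By (V1), applied to $-Z$ and $\pm i\log Z$, the functions

$$\phi(z)=\min_{w\in\operatorname{spec}Z(z)}\operatorname{Re}w,\qquad\widetilde\phi(z)=\frac\pi2-\max_{w\in\operatorname{spec}Z(z)}|\arg w|$$

are positive, continuous, and superharmonic on $|z|<e^r$.

For $|z|<1$ define

$$Q(z)=\exp\Big(\frac1\pi\int_0^\pi\frac{\psi(\omega)\,z\sin\omega}{1-2z\cos\omega+z^2}\,d\omega\Big).$$

**Lemma A.3.** *For $s>0$ we have $\phi(e^{-s})\ge Q(e^{-s})\tanh(s/2)$. The factor $Q(e^{-s})$ is at least $1$ and is nonincreasing in $s$. For each fixed $b>0$,*

$$\lim_{N\to\infty}\frac{Q(e^{-b/N})}{\sqrt N}=\kappa(b):=\Big(\frac4{b^2+\pi^2}\Big)^{1/4}\exp\Big(\frac1{2\pi}\int_0^\pi\frac{\nu^2\,d\nu}{b^2+\nu^2}\Big).$$

*In particular, $\kappa(b)\to\sqrt{2e/\pi}$ as $b\to0$, and $Q(e^{-3/N})\ge c_1\sqrt N$ for all $N$.*

*Proof.* The kernel defining $Q$ is $\sum_{n\ge1}z^n\sin n\omega$. Comparing with the sine series of $\psi$ shows that $\operatorname{Im}\log Q$ is the Poisson integral of the continuous odd extension of $\psi/2$ from $[0,\pi]$. Its boundary values therefore have modulus $\psi/2$.

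By (6), the two subharmonic functions

$$\max_{w\in\operatorname{spec}Z(z)}\pm\big(\arg w-\operatorname{Im}\log Q(z)\big)$$

are at most $\pi/2$ on the unit circle, and hence in the disc. Thus (V2) applies to $Z/Q$ with $R=1$. It gives $\operatorname{Re}(w/Q(z))\ge(1-|z|)/(1+|z|)$, and the first claim follows at $z=e^{-s}$.

The bound $Q(e^{-s})\ge1$ and the monotonicity follow from

$$\log Q(e^{-s})=\frac1{2\pi}\int_0^\pi\frac{\psi(\omega)\sin\omega}{\cosh s-\cos\omega}\,d\omega .$$

Put $s=b/N$. On $[0,\pi/N]$, use (5) and substitute $\omega=\nu/N$. This part tends to $\frac1{2\pi}\int_0^\pi\nu^2(b^2+\nu^2)^{-1}d\nu$.

On $[\pi/N,\pi]$, write $\psi=\pi/2-\gamma/2$. The constant term contributes

$$\frac14\log\frac{\cosh s+1}{\cosh s-\cos(\pi/N)}=\frac14\log\frac{4N^2}{b^2+\pi^2}+o(1).$$

The integrand involving $\gamma$ is bounded by $\omega\cot(\omega/2)\le2$ and tends to zero almost everywhere. Its integral tends to zero by dominated convergence. ∎

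### A.3 Transfer to the equilibrium

The equilibrium corresponds to $z=1$, where Lemma A.3 gives nothing directly. We use superharmonicity on the larger disc.

**Lemma A.4.** *Let $u\ge0$ be continuous and superharmonic on $|z|<e^r$. Suppose that $u(e^{-s})\ge A\tanh(s/2)$ for $s\in[s_1,s_2]$, where $A\ge0$ and $0<s_1<s_2$. Then $u(1)\ge A\,\Gamma\tanh(r/2)$, where*

$$\Gamma=\frac{s_1}{s_1+r}\Big(1-\frac{\tanh((s_1+r)/2)}{\tanh((s_2+r)/2)}\Big).$$

*Proof.* The map $p=(1-e^{-r}z)/(1+e^{-r}z)$ takes the disc to the right half-plane, and takes $e^{-s}$ to $\tanh((s+r)/2)$. Let $p_0<p_1<p_2$ be the images for $s=0,s_1,s_2$. By concavity of $\tanh$, we have $u\ge A'p$ on $[p_1,p_2]$, where $A'=As_1/(s_1+r)$.

On the half-plane slit along $[p_1,p_2]$, consider the harmonic function

$$h(p)=\operatorname{Re}\Big(p-p\sqrt{\frac{p^2-p_1^2}{p^2-p_2^2}}\Big),$$

with the principal square root. It vanishes on the imaginary axis, tends to zero at infinity, and has boundary value $p$ on $[p_1,p_2)$. Near $p_2$, the subtracted term is a positive multiple of $(p-p_2)^{-1/2}$ plus $O(|p-p_2|^{1/2})$. Hence $\limsup h\le p_2$ there.

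The minimum principle gives $u\ge A'h$. Finally, $h(p_0)\ge p_0(1-p_1/p_2)$. ∎

If $rN\le1$, the choice $s_1=1/N$, $s_2=3/N$ gives $\Gamma\ge1/10$. Indeed, $s_1/(s_1+r)\ge\frac12$ and $s_2+r\ge2(s_1+r)$, while $\tanh x/\tanh2x\le4/5$ for $0<x\le1$.

### A.4 Completion of the proof

Take $\eta=m+i\theta$ from Lemma A.1(c). The conclusions of that lemma are invariant under $U_1\mapsto-U_1$, which replaces $\theta$ by $\theta+\pi$. We may therefore assume $\cos\theta\ge0$. The matrix $Z(1)$ has the eigenvalue

$$w=\tanh\frac\eta2=\frac{\sinh m+i\sin\theta}{\cosh m+\cos\theta}.$$

Since $(1-w)/(1+w)=e^{-\eta}$, applying (V2) to $Z$ gives $m\ge r$. This holds for every admissible $r$, so $T\ge\xi\ge1$. From now on, take $r=1/T$.

Comparing Taylor coefficients in $m$ gives $(1+\cos\theta)\sinh m\le m(\cosh m+\cos\theta)$. Therefore

$$\frac1\xi\ge m\ge(1+\cos\theta)\,\phi(1). \tag{7}$$

**The order of growth.** The model is stable for every smaller delay budget. We may thus apply the preceding lemmas with $N'=\min\{N,\lfloor T\rfloor\}$ in place of $N$, and then $rN'\le1$. Lemmas A.3 and A.4 give $\phi(1)\ge c_1r\sqrt{N'}$. By (7),

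$$T\ge c_1\xi\min\{\sqrt N,\sqrt{T/2}\}.$$

Hence $T\ge\min\{c_1\xi\sqrt N,\ c_1^2\xi^2/2\}$, which proves the first assertion.

**The leading constant.** Consider a sequence of models with $N\to\infty$ and $N/\xi^2\to0$. The first assertion gives $rN\to0$. Since $\sqrt{2e/\pi}<2$, we may also assume $T\le2\xi\sqrt N$.

We first show that $\cos\theta\to1$. For $N\ge4$, (5) and (6) give $\widetilde\phi\ge\pi/8$ on the arc $\pi/N\le\omega\le2\pi/N$. Seen from $e^{-s}$ with $1/N\le s\le3/N$, this arc has harmonic measure at least $c_1$ in the unit disc. Thus $\widetilde\phi(e^{-s})\ge c_1N\tanh(s/2)$ for these $s$. Lemma A.4 gives

$$c_1Nr\le\widetilde\phi(1)\le\frac\pi2-|\arg w|\le\frac{\sinh m}{|\sin\theta|}.$$

It follows that $|\sin\theta|\le CT/(\xi N)\to0$, and so $\cos\theta\to1$.

Now fix $b>0$ and apply Lemma A.4 to $\phi$, with $s_1=\sqrt{r/N}$ and $s_2=b/N$. Since $rN\to0$, we have $\Gamma\to1$. Lemma A.3 yields

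$$\phi(1)\ge\big(\kappa(b)-o(1)\big)\,r\sqrt N/2 .$$

By (7), $T\ge(\kappa(b)-o(1))\,\xi\sqrt N$. Letting $b\to0$ completes the proof. ∎

## Appendix B. Proofs of the constructions

### B.1 A criterion for delay stability

For $|\omega|\le\pi$, let $\mathcal K^+(\omega)$ be the convex hull of the points $\pm e^{-i\omega t}$ with real $t\in[0,\tau]$. This set contains $0$ and lies in the closed unit disc. For $0\le\omega\tau\le\pi$, checking the generating points gives

$$\operatorname{Im}\big(e^{i\omega\tau/2}(\lambda-1)\big)\le0\qquad\text{for all }\lambda\in\mathcal K^+(\omega). \tag{8}$$

Call a function $g$ *$r$-admissible* if it is holomorphic on $|z|<e^r$, has real Taylor coefficients, vanishes at $0$, and satisfies $1-\lambda g(z)\ne0$ in both of the following cases:

- $|z|<e^r$ and $\lambda\in[-1,1]$;
- $z=e^{-i\omega}$ and $\lambda\in\mathcal K^+(\omega)$.

**Lemma B.1.** *Suppose that the node filter of (3) is $r$-admissible, that its denominator has no zero in $|z|<e^r$, and that $g(1)=1-\alpha=1/\cosh(1/\xi)$. Then (3) has the convergence, stability, and range stated in Theorem 3.2, with $T\le1/r$.*

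*Proof.* Let $\mathcal P(z)$ have diagonal blocks $\mathcal P_{vv}$ and off-diagonal blocks $z^{\tau_{vu}}\mathcal P_{vu}$. For a complex unit vector $f$ and an edge $e=\{u,v\}$, set

$$y_{v,e}=\mathcal F_{v\triangleleft e}f_v/\sqrt{\deg v},\qquad n_e=\|y_{v,e}\|^2+\|y_{u,e}\|^2 .$$

The norm bound on the restriction maps gives $\sum_en_e\le1$. At $z=e^{-i\omega}$,

$$f^*\mathcal P(z)f=1-\sum_en_e+\sum_ex_e\,e^{-i\omega(\tau_{vu}+\tau_{uv})/2},$$

where

$$x_e=2\operatorname{Re}\big(e^{-i\omega(\tau_{vu}-\tau_{uv})/2}\,y_{v,e}^*y_{u,e}\big)\in[-n_e,n_e].$$

Hence $\operatorname{spec}\mathcal P(e^{-i\omega})\subset\mathcal K^+(\omega)$. In particular, $\operatorname{spec}\mathcal P\subset[-1,1]$.

Eliminate $x^2,\dots,x^K$ from (3). The nonzero eigenvalues of the resulting recurrence are the reciprocals of the zeros of

$$\det\Big(\big(1-\textstyle\sum_ka_kz^k\big)I-\big(\sum_kp_kz^k\big)\mathcal P(z)\Big).$$

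In $|z|<e^r$, these are the zeros of $\det(I-g(z)\mathcal P(z))$. Without delays there are none, so the spectral radius is at most $e^{-r}$.

With delays, $\det(I-t\,g(z)\mathcal P(z))$ has no zero on $|z|=1$ for any $t\in[0,1]$, because $t\mathcal K^+\subset\mathcal K^+$. By the argument principle, its number of zeros in the unit disc does not depend on $t$. That number is zero at $t=0$. Hence (3) converges exponentially.

Its fixed point satisfies $x^1=(1-\alpha)\mathcal Px^1+\alpha b$, which is (1). For the trivial sheaf, the only zero of $\chi(1,\cdot)$ is $\cosh(1/\xi)$, so the range is at most $\xi$. The Fourier coefficients of $\alpha/(1-(1-\alpha)\cos\theta)$ are proportional to $e^{-|j|/\xi}$, so the range equals $\xi$. ∎

Both constructions use the following parameterization. Let $J$ be holomorphic on the unit disc, continuous on its closure, and positive on $(-1,1)$. Define

$$\Lambda(z)=1+\frac{(1-z)^2}{z}J(z).$$

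**Lemma B.2.** *Suppose that $\operatorname{Im}J\le0$ on the lower unit semicircle, and that $(1-x)J(x)\ge1$ for $-1<x<0$. Let $r>0$. Suppose also that, for each $\omega\in(0,\pi]$, one of the following holds at $\zeta=e^{-r-i\omega}$:*

*(H) $\operatorname{Re}(\zeta\Lambda(\zeta))\ge1$;*

*(L) $\omega<\pi$, $\omega\tau\le\pi$, and $-\pi<\arg J(\zeta)\le-\omega\tau/2$.*

*Then $g(z)=1/\Lambda(e^{-r}z)$ is $r$-admissible.*

*Proof.* On the unit circle, $(1-z)^2/z\le0$. Hence $\operatorname{Im}\Lambda\ge0$ on the lower semicircle. The function $\Lambda$ is real on the real diameter, and its pole at $0$ has positive residue. The minimum principle therefore gives $\operatorname{Im}\Lambda>0$ in the open lower half-disc. By conjugation, $\operatorname{Im}\Lambda<0$ in the upper half-disc.

On $(0,1)$ we have $\Lambda>1$, and on $(-1,0)$ we have $\Lambda(x)\le1/x<-1$. Thus $\Lambda$ omits $[-1,1]$. So $g$ is holomorphic, vanishes at $0$, and satisfies the first admissibility condition.

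For the second condition, it suffices by conjugation to show that $\Lambda(\zeta)\notin\mathcal K^+(\omega)$ for $0\le\omega\le\pi$. If $\omega=0$ or (H) holds, then $|\Lambda(\zeta)|>1$.

If (L) holds, write $\Lambda(\zeta)-1=(\zeta+\zeta^{-1}-2)J(\zeta)$. The first factor has argument in $(0,\pi)$, and the product has positive imaginary part. Hence the product has argument in $(0,\pi-\omega\tau/2)$, and (8) gives the claim. ∎

As $r$ runs over $(0,\infty)$, the value $\Lambda(e^{-r})$ takes every value in $(1,\infty)$. In both constructions we choose $r$ so that $g(1)=1-\alpha$, that is,

$$\cosh(1/\xi)-1=e^r(1-e^{-r})^2J(e^{-r}). \tag{9}$$

### B.2 Proof of Theorem 3.2(a)

With $L=6N$ and $\sigma=L(1-z)$, take

$$J(z)=\frac L{1+\sigma}+\frac{2L}{(1+\sigma)^2},\qquad\text{so that}\qquad z\Lambda(z)=1+\frac{\sigma(\sigma-1)}{L(1+\sigma)^2}.$$

On the closed lower half-disc, $\arg(1+\sigma)\in[0,\pi/2)$, so $\operatorname{Im}J\le0$. For negative $x$ we have $\sigma\ge1$, and hence $(1-x)J(x)=\sigma(\sigma+3)/(1+\sigma)^2\ge1$.

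Now evaluate at $\zeta=e^{-r-i\omega}$. If $|\sigma|\ge3$, then

$$\Big|\arg\frac{1-1/\sigma}{(1+1/\sigma)^2}\Big|\le3\arcsin\tfrac13<\frac\pi2,$$

so (H) holds.

If $|\sigma|<3$, then $|1-\zeta|<1/(2N)$. This implies $|\zeta|\ge\frac12$, $\omega\le\pi/6$, and $3\omega/\pi\le\sin\omega\le1/(2N)$. In particular $\omega\tau\le\pi$, and

$$\frac\pi2>\arg(1+\sigma)\ge\frac{\operatorname{Im}\sigma}{|1+\sigma|}\ge\frac{L\sin\omega}8\ge\frac{9N\omega}{4\pi}>\frac{\omega\tau}2 .$$

Both terms of $J$ therefore have argument in $(-\pi,-\omega\tau/2)$. So does their sum, and (L) holds.

By Lemma B.2, the filter (4) is $r$-admissible. Its numerator has degree three and its denominator has degree two, so $K=3$. The denominator has no zero in $|z|<e^r$, since neither $1+\sigma$ nor $z\Lambda(z)$ vanishes in the unit disc. Lemma B.1 gives $T\le1/r$.

If $r\ge1$, the required bound holds. Otherwise, use $J(e^{-r})\le3\min\{L,(1-e^{-r})^{-1}\}$ in (9) to obtain

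$$\frac1{2\xi^2}\le3e\min\{Lr^2,r\}.$$

Thus $1/r\le\min\{6\sqrt e\,\xi\sqrt N,\ 6e\,\xi^2\}\le17\,\xi\min\{\sqrt N,\xi\}$. ∎

### B.3 Proof of Theorem 3.2(b)

Let $N\to\infty$ with $N/\xi^2\to0$, and fix $\varepsilon>0$. Put $\omega_0=\pi/N$ and $\sigma=N(1-z)$. Take $J=J_0+\varepsilon J_1$, where

$$J_0(z)=\exp\Big(-\frac1{2\omega_0}\int_{-\omega_0}^{\omega_0}\log(1-ze^{it})\,dt\Big),\qquad J_1(z)=\frac N{(1+\sigma)^2}.$$

The term $J_0$ has the extremal phase, and $J_1$ supplies a strict margin.

**Properties of $J_0$.** The series $\log J_0=\sum_{n\ge1}z^n\sin(n\omega_0)/(n^2\omega_0)$ converges absolutely on the closed disc. For $0<|x|<2\pi$ we have $\arg(1-e^{-ix})=(\pi\operatorname{sgn}x-x)/2$. Averaging gives $\arg J_0(e^{-i\omega})=-f(\omega)$, where $f$ is odd and

$$f(\omega)=\frac{\tau\omega}2\quad(0\le\omega\le\omega_0),\qquad f(\omega)=\frac{\pi-\omega}2\quad(\omega_0\le\omega\le\pi). \tag{10}$$

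The average of $-\log|1-e^{ix}|$ over an arc of given length is largest when the arc is centred at $0$. With the maximum principle, this gives

$$|J_0(z)|\le J_0(1)=(1+o(1))\,eN/\pi\qquad(|z|\le1). \tag{11}$$

For $x<0$, the inequality $|1-xe^{it}|\le1-x$ gives $(1-x)J_0(x)\ge1$. Both $J_0$ and $J_1$ are positive on $(-1,1)$ and have nonpositive imaginary part on the lower half-disc. So the first two hypotheses of Lemma B.2 hold.

**The rate.** Choose $r$ by (9) and put $\delta=rN$. Since $|1-e^{-r+it}|\le r+|t|$, we have $J_0(e^{-r})\ge1/(r+\omega_0)$. Then (9) gives $\delta^2/(\delta+\pi)\le N/\xi^2$, so $\delta\to0$. Using (11) and $J_1(e^{-r})\le N$ in (9), we obtain

$$\frac1r\le(1+o(1))\,\xi\sqrt{2N(e/\pi+\varepsilon)}. \tag{12}$$

It remains to verify (L) or (H) at $\zeta=e^{-r-i\omega}$. All estimates below are uniform in $\omega$. Let $k_r$ be the Poisson kernel of radius $e^{-r}$, normalized to have integral one. The bound $k_r(t)\le Cr/(r^2+t^2)$ gives

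$$\int_{-\pi}^{\pi}k_r(t)\,|t|^{1/2}\,dt\le C\sqrt r. \tag{13}$$

**Low frequencies.** Let $0<\omega\le\omega_0$ and $\nu=N\omega$. We have $\arg J_0(\zeta)=-(k_r*f)(\omega)$ and $f'=\frac N2\mathbf 1_{[-\omega_0,\omega_0]}-\frac12$. By (13) and Markov's inequality,

$$\begin{aligned}0\le\arg J_0(\zeta)+\frac{\omega\tau}2&=\frac N2\int_0^\omega\big(1-k_r*\mathbf 1_{[-\omega_0,\omega_0]}\big)(t)\,dt\\&\le CN\int_0^\omega\sqrt{\frac r{\omega_0-t}}\,dt\le C\nu\sqrt\delta .\end{aligned}$$

With (11), this gives $\operatorname{Im}(e^{i\omega\tau/2}J_0(\zeta))\le CN\nu\sqrt\delta$.

At $\zeta$ we also have $\operatorname{Re}\sigma=o(1)$ and $\operatorname{Im}\sigma=(1+o(1))\nu$. Hence $\arg(1+\sigma)=(1+o(1))\arctan\nu$. On $[0,\pi]$ we have $0.8\nu\le2\arctan\nu\le2.53$, and $\omega\tau/2\le\nu/2$. So, eventually,

$$\nu/4\le-\arg\big(e^{i\omega\tau/2}J_1(\zeta)\big)\le2.6,\qquad|J_1(\zeta)|\ge N/12 .$$

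Therefore

$$\operatorname{Im}\big(e^{i\omega\tau/2}J(\zeta)\big)\le N\nu\,(C\sqrt\delta-c_1\varepsilon)<0$$

eventually. Since also $\operatorname{Im}J(\zeta)<0$, condition (L) holds.

**High frequencies.** Put $E=(1-z)J_0$ and $h=(1-z)(E-1)$. Then

$$z\Lambda(z)=1+h(z)+\frac\varepsilon N(1+1/\sigma)^{-2}.$$

We first bound $\operatorname{Re}h$ at points $z=e^{-it}$ of the unit circle. For $\omega_0\le t\le\pi$, (10) shows that $E$ is positive. Moreover $E\ge1$, because for $|t'|\le\omega_0$,

$$|1-ze^{it'}|\,|1-ze^{-it'}|=2(\cos t'-\cos t)\le|1-z|^2 .$$

So $\operatorname{Re}h\ge0$ there. For $0<t\le\omega_0$, (10) and (11) give $|E|\le C$ and $\arg E=N(\omega_0-t)/2\in[0,\pi/2]$. Hence

$$\operatorname{Re}h=(1-\cos t)(\operatorname{Re}E-1)-\sin t\,\operatorname{Im}E\ge-\omega_0^2/2-C(\omega_0-t).$$

Thus $\operatorname{Re}h(e^{-it})\ge-\omega_0^2/2-C(\omega_0-|t|)_+$ on the whole circle.

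Now let $\omega_0\le\omega\le\pi$. At circular distance $x$ from $\omega$, the function $(\omega_0-|t|)_+$ is at most $\min\{\omega_0,x\}\le\sqrt{\omega_0x}$. Poisson's formula and (13) give

$$\operatorname{Re}h(\zeta)\ge-\omega_0^2/2-C\sqrt{\omega_0r}=-o(1/N).$$

For $N\ge6$ we have $|\sigma|\ge N\sin\omega_0\ge3$ at $\zeta$. Then $(1+1/\sigma)^{-2}$ has modulus at least $9/16$ and argument at most $2\arcsin\frac13$ in absolute value. Its real part is therefore at least $7/16$. So (H) holds eventually.

**Finite width.** By Lemma B.2, $g(z)=1/\Lambda(e^{-r}z)$ is $r$-admissible. Put $r'=r/(1+\varepsilon)$. Take the Taylor polynomials of $g$, rescaled to equal $1-\alpha$ at $z=1$. They converge to $g$ uniformly on $|z|\le e^{r'}$.

The function $1-\lambda g(z)$ has no zero on either of the compact sets

$$\{|z|\le e^{r'}\}\times[-1,1],\qquad\{(e^{-i\omega},\lambda):|\omega|\le\pi,\ \lambda\in\mathcal K^+(\omega)\}.$$

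A polynomial of sufficiently high degree is therefore $r'$-admissible. Use it as the node filter, with all $a_k=0$. Lemma B.1 and (12) give

$$\limsup\frac{T}{\xi\sqrt N}\le(1+\varepsilon)\sqrt{2(e/\pi+\varepsilon)}.$$

Letting $\varepsilon$ tend to zero sufficiently slowly proves (b). ∎

### B.4 Proof of Proposition 3.3

Let both generators output the constant matrix $F$ below, whose Frobenius norm is one. Set

$$F=\frac1{\sqrt{2c}}\begin{pmatrix}I_c&I_c\\0&0\end{pmatrix},\qquad W_1=\begin{pmatrix}U_0+U_1&0\\(2c-1)U_1-U_0&0\end{pmatrix},\qquad W_2=\begin{pmatrix}1&0\\-1&0\end{pmatrix}.$$

Let $x_v=\Pi\mathbf H_v$ consist of the top $c$ entries of the first column of $\mathbf H_v$ minus its second column. The matrix $Y_v=W_1\mathbf H_vW_2$ depends only on $x_v$, and its second column is zero.

In the first column, the top block of $Y_v$ is $(U_0+U_1)x_v$, and the top block of $F^\top FY_v$ is $U_1x_v$. Since

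$$(\mathcal PY)_v=Y_v-F^\top FY_v+\sum_u\widehat A_{vu}F^\top FY_u,$$

the corresponding block of $(\mathcal PY)_v$ is $U_0x_v+U_1\sum_u\widehat A_{vu}x_u$. The shift $\beta$ cancels when the columns are subtracted. This proves the stated recurrence, and the same computation applies to delayed neighbour states.

The state with all entries equal to $\beta$ is an equilibrium with $x=0$. On an eigenvector of $\widehat A$ with eigenvalue $\lambda$, its linearization factors as $R(\lambda)\Pi$, where $\Pi R(\lambda)=U_0+\lambda U_1$. The two products have the same nonzero eigenvalues, so the relaxation times agree. The identity

$$\Pi(I-R\Pi)^{-1}=(I-\Pi R)^{-1}\Pi,$$

with $\Pi$ surjective, shows that the range does not decrease.

For the models of Theorem 3.2, every delayed linearization is exponentially stable. Hence $x=0$ is locally exponentially stable for the delayed $\tanh$ recurrence. Each new state is a smooth function of the history of $x$, so the SheafDEQ model is $\tau$-stable. ∎
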